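# Implicit Imbalancing: The Plateau of Gradient Descent in Overparameterized Asymmetric Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a factorization $VW^T$ conserves the imbalance $V^TV-W^TW$, but gradient descent does not. Soltanolkotabi, Stöger and Xie observed that in matrix sensing the imbalance climbs to a plateau that is proportional to the step size $\mu$ and does not vanish with the initialization. We compute this plateau. For a rank-$r$ target with distinct singular values and near-isometric measurements, it equals $\mu\Gamma$ up to a dimension-free remainder of order $\mu^2\ln(1/\mu)$. The $r\times r$ matrix $\Gamma$ depends neither on the width nor on the initialization. For $m\gtrsim n_1+n_2$ Gaussian measurements of an $n_1\times n_2$ matrix, we prove that
$$\Gamma\approx\frac{n_1-n_2}{m}\,\Lambda+\frac1{\sqrt m}\,\Xi,$$
where $\Lambda$ is an explicit positive diagonal matrix and $\Xi$ is a Gaussian matrix with zero diagonal. Thus gradient descent systematically moves weight into the taller factor.

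## 1 Introduction

Many convergence proofs for gradient descent on a factorization $VW^T$ rest on balancing, that is, on the smallness of $B=V^TV-W^TW$ [2, 3, 4]. Gradient flow conserves $B$, so a flow started near the origin stays balanced. Discrete steps change it.

Soltanolkotabi, Stöger and Xie [1] found that this change is substantial in matrix sensing, where an $n_1\times n_2$ matrix $X$ of rank $r$ is recovered from $m$ linear measurements. In their Figures 1(a), 2 and 6, $\|B\|$ rises to a plateau. Its height is linear in the step size $\mu$ and insensitive to the initialization scale $\alpha$. No such rise occurs when $X$ is fully observed. Their analysis treats the plateau as an error term and bounds it by a multiple of $\mu\ln(1/\alpha)$.

We ask what the plateau is. Which property of the measurements creates it, and does it favor one factor?

We find two sources. One is of first order in the deviation from isometry and involves only the singular subspaces of $X$. For Gaussian measurements it produces noise of size $1/\sqrt m$. The other is of second order but accumulates over all rows and columns, and it produces a bias proportional to $(n_1-n_2)/m$. For example, in rank one, with $|n_1-n_2|\asymp n_1+n_2\ll m$ large and $\mu$ small,
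$$\|V_\infty\|_F^2-\|W_\infty\|_F^2\approx c_\star\,\mu\|X\|^2\,\frac{n_1-n_2}{m},\qquad c_\star=\frac{\pi^2}{4}\ln2-\frac78\zeta(3)-\frac{\pi^2}{8}+\frac34=0.17477\ldots$$

A heuristic suggests the factor $n_1-n_2$. If the measurements were independent of the iterate, one step would add $\frac{\mu^2}{m}\|X-VW^T\|_F^2(n_1W^TW-n_2V^TV)$ to $B$ in expectation, besides terms present under full observation. But this heuristic predicts $1/4$ in place of $c_\star$, and for $r\ge2$ it predicts growth like $\ln(1/\alpha)$. Both predictions are wrong, because the iterates adapt to the measurements. Our proof accounts for this dependence.

## 2 Problem formulation

Let $X=\sum_{i\le r}\sigma_ix_iy_i^T\in\mathbb R^{n_1\times n_2}$ be a singular value decomposition with $\sigma_1>\dots>\sigma_r>0$. Let $\mathcal A(M)=(\langle A_\nu,M\rangle)_{\nu\le m}$. We minimize $\mathcal L=\frac12\|\mathcal A(X-VW^T)\|^2$ over $V\in\mathbb R^{n_1\times k}$ and $W\in\mathbb R^{n_2\times k}$, where $k\ge r$, by
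$$V_{\ell+1}=V_\ell+\mu R_\ell W_\ell,\qquad W_{\ell+1}=W_\ell+\mu R_\ell^TV_\ell,\qquad R_\ell=\mathcal A^*\mathcal A(X-V_\ell W_\ell^T).\tag{1}$$
The initialization is $(V_0,W_0)=\alpha(\bar V,\bar W)$, and the imbalance is $B_\ell=V_\ell^TV_\ell-W_\ell^TW_\ell$.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for Euclidean norms of coordinates. Put $n=n_1+n_2$, $\sigma_{r+1}=0$ and $\gamma=\min_{i\le r}(\sigma_i-\sigma_{i+1})$.

Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(\sigma_1,\dots,\sigma_r)$. The symbol $o(1)$ refers to $\alpha\to0$ with everything else fixed.

## 3 Main results

We measure the deviation from isometry by
$$\mathcal D=\mathcal A^*\mathcal A-\mathrm{Id},\qquad \delta=\|\mathcal D\|:=\sup_{\|M\|_*\le1}\|\mathcal D(M)\|.$$
By polarization, $\delta$ is at most the restricted isometry (RIP) constant of order two. We also put $D_j=\mathcal D(x_jy_j^T)$ and $\delta_0=\max_{a,b,j\le r}|x_a^TD_jy_b|$.

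Call $(\bar V,\bar W)$ *generic* if the vectors $\bar V^Tx_i'+\bar W^Ty_i'$, $i\le r$, are linearly independent. Here $x_i',y_i'$ are the leading singular vectors of $\mathcal A^*\mathcal A(X)$. A Gaussian initialization is almost surely generic, even if one factor is set to zero.

The coefficients in our formulas come from logistic curves. Let
$$\bar s_j(t)=\frac{\sigma_j}{1+e^{-2\sigma_jt}},\qquad \varphi_{j,\beta}(t)=\int_{-\infty}^te^{-\beta(t-\tau)}\,\dot{\bar s}_j(\tau)\,d\tau .$$
With $\psi'$ the trigamma function and $h(z)=z^2\psi'(z)-z-\frac12$, define for $i<j$ the positive numbers
$$\lambda_{jj}=c_\star\sigma_j^2,\qquad \lambda_{ij}=\sigma_j^2\,h\Big(\frac{\sigma_i}{2\sigma_j}\Big),\qquad \omega_{ij}=\sqrt{\sigma_i}\int_{\mathbb R}\varphi_{j,\sigma_i+\sigma_j}\,\frac{d\sqrt{\bar s_j}}{dt}\,dt .$$

**Theorem 3.1.** *Assume $\delta\le c$. There is a symmetric matrix $\Gamma\in\mathbb R^{r\times r}$, depending only on $\mathcal A$ and $X$, with the following properties.*

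*(a) Fix $k\ge r$, $0<\mu\le c$ and a generic $(\bar V,\bar W)$. For all sufficiently small $\alpha$ the iterates (1) converge, and $V_\infty W_\infty^T=X+o(1)$. Let $Q=[q_1,\dots,q_r]$ contain the leading right singular vectors of $\binom{V_\infty}{W_\infty}$, signed so that $x_i^TV_\infty q_i>0$. Then*
$$\limsup_{\alpha\to0}\big\|B_\infty-\mu\,Q\Gamma Q^T\big\|\le C\mu^2\ln(1/\mu).\tag{2}$$

*(b) The entries of $\Gamma$ satisfy*
$$\Gamma_{ij}=\omega_{ij}\big(x_i^TD_jy_j-x_j^TD_jy_i\big)+O(\delta^2)\qquad(i<j),\tag{3}$$
$$\Gamma_{ii}=\sum_{j\ge i}\lambda_{ij}\big(\|D_jy_i\|^2-\|D_j^Tx_i\|^2\big)+O(\delta_0^2+\delta^3).\tag{4}$$

**Theorem 3.2.** *Let the $A_\nu$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $m\ge Cn$. Let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_{j\ge i}\lambda_{ij}$. There are independent standard Gaussians $(g_{ij})_{i<j}$, which are functions of $\mathcal A$, such that the following holds. Let $\Xi$ be symmetric with zero diagonal and $\Xi_{ij}=\sqrt2\,\omega_{ij}g_{ij}$ for $i<j$. For every $u\ge1$, with probability at least $1-e^{-n}-Ce^{-u^2}$, Theorem 3.1 applies and*
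$$\Big\|\Gamma-\frac{n_1-n_2}{m}\Lambda-\frac{\Xi}{\sqrt m}\Big\|\le C\Big(\frac nm\cdot\frac{|n_1-n_2|}{m}+\sqrt{\frac nm}\cdot\frac{u}{\sqrt m}\Big).\tag{5}$$

We now discuss what these statements imply.

**Bias toward the taller factor:** Fix $\beta,\varepsilon\in(0,1)$. Suppose $n_1-n_2\ge\beta n$ and $m=Kn$ with $K\ge C/\varepsilon$. Take $n$ large and $\mu$ small, in terms of $\beta,\varepsilon,K$ and the $\sigma_i$ only. Then with probability $0.99$, for every width and all small $\alpha$,
$$\|V_\infty q_i\|^2-\|W_\infty q_i\|^2=(1\pm\varepsilon)\,\mu\,\frac{n_1-n_2}{m}\,\Lambda_{ii}\qquad(i\le r).$$
Thus the bias is present at constant step size and at a sample size linear in the dimension.

**Square matrices:** If $n_1=n_2$ and $r\ge2$, then $\Gamma$ has order $1/\sqrt m$. This is smaller than the RIP constant by a factor $\sqrt n$. Bias overtakes noise at $|n_1-n_2|\asymp\sqrt m$.

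**Order of learning:** The term $\lambda_{ij}$ is the imbalance that component $i$ acquires while component $j$ is being learned. We have $h(1/2)=\pi^2/8-1$. For nearly equal singular values this gives $\Lambda_{ii}\approx\sigma_1^2\,(0.175+0.234\,(r-i))$, so earlier components end up less balanced.

**Worst case:** Full observation gives $\Gamma=0$. In general $\|\Gamma\|=O(\delta)$, and $\|\Gamma\|=O(\delta^2)$ if $r=1$. Both orders are attained by $\mathcal A=(\mathrm{Id}+\mathcal D)^{1/2}$ with $\mathcal D$ a small multiple of $M\otimes M'+M'\otimes M$. For $r\ge2$ take $M=x_2y_2^T$ and $M'=x_1y_2^T$. For $r=1$ and $n_1\ge2$ take $M=x_1y_1^T$ and $M'=x'y_1^T$ with $x'\perp x_1$.

**Scope:** The constants depend on the rank and the spectral gaps, and we do not quantify how small $\alpha$ must be. Estimate (2) identifies the leading term of the plateau when $\mu\ln(1/\mu)\ll\|\Gamma\|$. We report no numerical experiments.

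## 4 Related work

**Balancing in low-rank recovery:** Approximate balance underlies the analyses in [2, 3, 4]. The closest work is [1], which bounds the increment of $B$ by $O(\mu^2)$ per step. Wind [5] improves the recovery guarantee of [1], again with an imbalance bound that grows with the time horizon. The descent inequality gives an elementary bound $O(\mu)$, see (7) below. Xiong, Ding and Du [6] exploit an imbalance imposed at initialization, while [7] penalizes imbalance explicitly. To our knowledge, no earlier work gives a lower bound, a sign or a formula for the plateau.

**Broken conservation laws:** The loss of gradient-flow invariants under discretization is studied in [8, 9]. In [10, 11], finite steps reduce an existing imbalance. Ziyin et al. [12] show that stochastic gradient descent with noisy labels reaches an equilibrium ratio of layer norms set by the input and output dimensions. Our effect has the same sign, but it is created in the transient of noiseless full-batch training and is proportional to $\mu/m$.

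**Incremental learning:** Saddle-to-saddle dynamics were described in [13] and proved for symmetric matrix sensing with distinct singular values in [14]. We need the paths between the saddles, in the asymmetric problem, together with their dependence on $\mathcal A$.

**Borrowed techniques:** The symmetrization and the quantity $Z^TJU$ in Appendix B come from [1], and the spectral phase comes from [15]. Viewing the iterates as a perturbed flow follows [5], and singular value coordinates appear in [16]. Our use of polynomial dependence on the dimension is inspired by [17].

## 5 Proof of the main results

### 5.1 Outline of the proof

1. **Transition orbits.** We construct $r$ orbits, each of which adds one singular value. They depend holomorphically on $\mathcal D$, with dimension-free bounds. The imbalance produced along them defines $\Gamma$.
2. **Phase analysis.** Gradient descent follows these orbits one after another and barely moves in between.
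3. **Expansion.** We compute the leading Taylor coefficients of $\Gamma$. In the Gaussian case, the expectation of each coefficient is an antisymmetric polynomial in $(n_1,n_2)$, which yields the factor $n_1-n_2$ at every order.

### 5.2 Symmetrization

Put
$$\hat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad J=\begin{pmatrix}I_{n_1}&0\\0&-I_{n_2}\end{pmatrix},\qquad Z=\frac1{\sqrt2}\binom VW,\qquad S=ZZ^T.$$
Every $\hat M$ anticommutes with $J$. The vectors $e_i=(x_i,y_i)/\sqrt2$ and $Je_i$ are eigenvectors of $\hat X$ with eigenvalues $\sigma_i$ and $-\sigma_i$.

Let $\pi(S)$ be twice the upper right block of $S$, so that $\pi(ZZ^T)=VW^T$. Define
$$K(S)=\hat X+\big(\mathcal D(X-\pi(S))\big)^{\wedge}.$$
Then $\hat R=K(S)-S+JSJ$. With $G=\hat RZ=-\frac12\nabla_Z\mathcal L$, we have
$$Z_{\ell+1}=Z_\ell+\mu G_\ell,\qquad B=2Z^TJZ,\qquad B_{\ell+1}=B_\ell+2\mu^2G_\ell^TJG_\ell.\tag{6}$$

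Consider the ball $\mathcal K=\{\|Z\|_F^2\le\|X\|_*+2\}$. Since $\|VW^T\|_*\le\|V\|_F\|W\|_F$, the loss, $\|\hat R\|$, the derivative of $\hat R$, and the first two derivatives of $G$ are $O(1)$ on $\mathcal K$. Here perturbations of $Z$ are measured in Frobenius norm. As long as the iterates stay in $\mathcal K$,
$$\mathcal L(Z_{\ell+1})\le\mathcal L(Z_\ell)-\mu\|G_\ell\|_F^2,\qquad\text{hence}\qquad\|B_{\ell'}-B_\ell\|\le2\mu\,\mathcal L(Z_\ell)\quad(\ell'\ge\ell).\tag{7}$$

Interpolate the iterates linearly, with $Z(\mu\ell)=Z_\ell$. On step $\ell$ we have $\dot Z=HZ$ for the symmetric matrix
$$H=\hat R_\ell\big(I+(t-\mu\ell)\hat R_\ell\big)^{-1}=\hat R(Z(t))+O(\mu).$$
By (7), $\|B(t)\|\le C\mu$ for small $\alpha$.

### 5.3 Singular coordinates

Write $Z=\sum_ia_iu_iq_i^T$ with $a_1\ge a_2\ge\cdots$, put $s_i=a_i^2$, and complete the $u_i$ to an orthonormal basis. If $s_i>0$ is simple, differentiating $ZZ^T$ and $Z^TZ$ gives
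$$\dot s_i=2s_i\,u_i^THu_i,\quad \dot u_i=\sum_{l\ne i}\frac{s_i+s_l}{s_i-s_l}(u_l^THu_i)\,u_l,\quad \dot q_i=\sum_{l\ne i}\frac{2a_ia_l}{s_i-s_l}(u_l^THu_i)\,q_l.\tag{8}$$

Fix $j\le r$ and let $U=[u_1,\dots,u_j]$. For a symmetric matrix $K$, let $\Phi(U,s,K)$ have columns
$$\Phi_i=(I-UU^T)Ku_i+\sum_{l\le j,\ l\ne i}\frac{s_i+s_l}{s_i-s_l}(u_l^TKu_i)\,u_l .$$
The field $\Phi$ is linear in $K$ and vanishes for $K=S$. Put $\theta=1-\gamma/(4\sigma_1)$. If $s_{i+1}\le\theta s_i$ for all $i\le j$, then (8) yields
$$\begin{aligned}\dot U&=\Phi(U,s,K(S))+O\big(\mu+\|JSJU\|+s_{j+1}/s_j\big),\\ \dot s_i&=2s_i\big(u_i^TK(S)u_i-s_i+O(\mu+\|JSJU\|)\big).\end{aligned}\tag{9}$$

Let $\bar U=[e_1,\dots,e_j]$, and let $\mathcal P$ be the orthogonal projection onto $\{\xi:\bar U^T\xi\text{ is antisymmetric}\}$. We use $\xi=\mathcal P(U-\bar U)$ as a chart for orthonormal frames near $\bar U$. Its inverse is $U=\bar U+\xi+\bar UN$, where $N=-\frac12(\xi+\bar UN)^T(\xi+\bar UN)$ is found by contraction. The inverse is therefore holomorphic on a complex ball of fixed radius. Expanding at $\xi=0$,
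$$\mathcal P\Phi(U,s,K(S))=-\mathcal M(s)\xi+O(|\xi|^2+\delta),\qquad u_i^TK(S)u_i=\sigma_i+O(|\xi|^2+\delta).\tag{10}$$
The operator $\mathcal M(s)$ is diagonal in a fixed orthonormal basis:

- If $\hat Xv=\lambda v$ and $v\perp e_1,\dots,e_j$, the coordinate $v^T\xi_i$ has eigenvalue $\sigma_i-\lambda$.
- If $i<l\le j$, the coordinate $e_l^T\xi_i=-e_i^T\xi_l$ has eigenvalue $\frac{s_i+s_l}{s_i-s_l}(\sigma_i-\sigma_l)$.

In particular $\mathcal M(s)\succeq\gamma I$.

### 5.4 Transition orbits

The *reduced system* of stage $j$ is
$$\dot U=\Phi(U,s,K),\qquad\dot s_i=2s_i(u_i^TKu_i-s_i),\qquad K=K(S),\qquad S=\sum_{i\le j}s_iu_iu_i^T.\tag{11}$$
Use the variables $z=(\xi,s_1-\sigma_1,\dots,s_{j-1}-\sigma_{j-1})$ and $a=\sqrt{s_j}$, and allow forcing terms $\epsilon_1(t),\epsilon_2(t)$. The system becomes
$$\dot z=-\mathcal M(a^2)z+f_1+\epsilon_1,\qquad\dot a=a\,(\sigma_j-a^2+f_2+\epsilon_2).\tag{12}$$
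Here $\mathcal M(a^2)$ denotes $\mathcal M(\sigma_1,\dots,\sigma_{j-1},a^2)$, extended by the eigenvalue $2\sigma_i$ on $s_i-\sigma_i$.

The functions $f_1,f_2$ are $O(|z|^2+\delta)$. They are holomorphic in $(z,a,\mathcal D)$ on a fixed complex neighborhood of $\{0\}\times[0,\sqrt{\sigma_j}]\times\{0\}$, and solutions are understood to stay in this neighborhood. We allow any complex linear map $\mathcal D$, and we never conjugate transposes.

**Lemma 5.1.** *There is a constant $\eta>0$ such that the following holds. If $\delta\le c$ and $|\epsilon_1|,|\epsilon_2|\le\bar\epsilon\le c$, then (12) has exactly one solution on $\mathbb R$ with $|z|\le\eta$ and $a(0)=\sqrt{\sigma_j/2}$. It is uniformly within $C\bar\epsilon$ of the unforced solution. The unforced solution is holomorphic in $\mathcal D$ and satisfies $|\dot z|+|\dot a|\le Ce^{-c|t|}$.*

Along the unforced solution put $H_0=K-S$ and $h_{li}=u_l^TH_0u_i$. Define the $j\times j$ matrices
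$$P_{il}=2a_ia_l\,(H_0u_i)^TJH_0u_l,\qquad \Omega_{li}=\frac{2a_ia_l}{s_i-s_l}h_{li}\quad(l\ne i),\qquad\Omega_{ii}=0.$$
By (6) and (8), these model the production of imbalance and the rotation of the $q_i$. From (11),
$$H_0u_i=h_{ii}u_i+\rho_i,\quad a_ih_{ii}=\dot a_i,\quad\rho_i=(I-UU^T)\dot u_i+\sum_{l\ne i}\frac{s_i-s_l}{s_i+s_l}(u_l^T\dot u_i)u_l.\tag{13}$$
Hence $P$ and $\Omega$ are $O(e^{-c|t|})$. Starting from the empty matrix $\Gamma^{(0)}$, we can therefore define
$$\dot\Theta=P+\Theta\Omega-\Omega\Theta,\qquad\Theta(-\infty)=\Gamma^{(j-1)}\oplus0,\qquad\Gamma^{(j)}=\Theta(+\infty),\qquad\Gamma=\Gamma^{(r)}.\tag{14}$$

**Lemma 5.2.** *We have $\Gamma=\sum_{p\ge1}\Gamma_p(\mathcal D)$, where $\Gamma_p$ is a homogeneous polynomial of degree $p$ with $\|\Gamma_p(\mathcal D)\|\le(C\|\mathcal D\|)^p$. Moreover:*

1. *Let $O_1,O_2$ be orthogonal, with $O_1x_i=\varsigma_ix_i$ and $O_2y_i=\varsigma_iy_i$ for signs $\varsigma_i$. Conjugating $\mathcal D$ by $M\mapsto O_1MO_2^T$ multiplies $\Gamma_{il}$ by $\varsigma_i\varsigma_l$.*
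2. *Transposing the whole problem changes $\Gamma$ to $-\Gamma$.*
3. *Padding $X$ and $\mathcal D$ by zeros to a larger matrix format leaves $\Gamma$ unchanged.*

### 5.5 Phase analysis

Assume the hypotheses of Theorem 3.1(a) and take $\alpha$ small. Put $\epsilon=\delta+\mu$, and let $T$ be the first multiple of $\mu$ above $2\sigma_r^{-1}\ln(1/\alpha)$.

**Lemma 5.3.** *There is a time $t_0$, independent of $\alpha$, such that $Z/\alpha$ is bounded on $[0,t_0]$ and $s_i(t_0)/\alpha^2$ has a positive limit for each $i\le r$. On $[t_0,T]$, with $U=[u_1,\dots,u_r]$ and $i\le r$,*
$$\|U-\bar U\|_F\le C\epsilon,\quad\|JSJU\|\le C\mu,\quad s_{i+1}\le\theta s_i,\quad s_{r+1}\le\min\{\alpha,\mu s_r\},$$
$$\dot s_i=2s_i\big(\sigma_i-s_i+O(\epsilon)\big).$$

In particular, $s_j$ crosses $\sigma_j/2$ at a unique time $\tau_j$. The times $\tau_1$, $\tau_{j+1}-\tau_j$ and $T-\tau_r$ all exceed $c\ln(1/\alpha)$. On $[t_0,T]$,
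$$s_j(t)\le Ce^{-c(\tau_j-t)}\quad(t\le\tau_j),\qquad|s_j(t)-\sigma_j|\le Ce^{-c(t-\tau_j)}+C\epsilon\quad(t\ge\tau_j).\tag{15}$$

**Lemma 5.4.** *On $[0,T]$ we have $\|\dot Z(t)\|_F\le C\sum_je^{-c|t-\tau_j|}+C\sqrt{n\alpha}$.*

**Lemma 5.5.** *At time $T$ we have $VW^T=X+o(1)$. After time $T$ the path stays in $\mathcal K$ and has total length $o(1)$.*

Appendices A and B prove the five lemmas. Appendices C and D prove the theorems.

## References

[1] M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing. arXiv:2303.14244.

[2] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS 2018.

[3] T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. NeurIPS 2021.

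[4] C. Ma, Y. Li, Y. Chi. Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing. arXiv:2101.05113.

[5] J. S. Wind. Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796.

[6] N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing. arXiv:2310.01769.

[7] Y. Chen, J. Zhang, L. Zhang. Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization. arXiv:2610.19477.

[8] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR 2021.

[9] J. Yi, L. You. Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272.

[10] Y. Wang, M. Chen, T. Zhao, M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. ICLR 2022.

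[11] P. Beneventano, B. Woodworth. Gradient descent converges linearly to flatter minima than gradient flow in shallow linear networks. arXiv:2501.09137.

[12] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.

[13] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR 2021.

[14] J. Jin, Z. Li, K. Lyu, S. Du, J. Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. arXiv:2301.11500.

[15] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. arXiv:2106.15013.

[16] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS 2019.

[17] C.-F. Chen, J. Garza-Vargas, J. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

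[18] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 2005.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proofs for the transition orbits

### A.1 Proof of Lemma 5.1

**The scalar equation.** For a small $\phi\in L^\infty(\mathbb R;\mathbb C)$, let $a[\phi]$ solve $\dot a=a(\sigma_j+\phi-a^2)$ with $a(0)=\sqrt{\sigma_j/2}$. With $I(t)=\int_0^t(\sigma_j+\phi)$,
$$a^{-2}=e^{-2I(t)}\Big(\frac2{\sigma_j}+2\int_0^te^{2I}\Big).$$
For $t\le0$, the bracket is within $C\|\phi\|_\infty$ of $(1+e^{2\sigma_jt})/\sigma_j$. For $t\ge0$, the whole expression is within $C\|\phi\|_\infty$ of $1/\bar s_j$. Hence $\phi\mapsto a[\phi]$ is holomorphic into $L^\infty$, and
$$\big\|a[\phi]-\sqrt{\bar s_j}\big\|_\infty\le C\|\phi\|_\infty,\qquad|a[\phi](t)|\le Ce^{ct}\quad(t\le0).$$

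**The fixed point.** Given bounded $(z,\phi)$, put $a=a[\phi]$ and $\phi^+=f_2+\epsilon_2$. Let $z^+$ be the unique bounded solution of
$$\dot z^+=-\mathcal M(\bar s_j)z^++\big(\mathcal M(\bar s_j)-\mathcal M(a^2)\big)z+f_1+\epsilon_1 .$$
It exists because $\mathcal M(\bar s_j)\succeq\gamma I$.

On the $L^\infty$ ball of radius $2\eta$, the map $(z,\phi)\mapsto(z^+,\phi^+)$ is holomorphic and bounded by $C(\eta^2+\delta+\bar\epsilon)$. Choose $\eta$ small and require $\delta,\bar\epsilon\le\eta^2$. By Cauchy's estimate, the map is a $\frac12$-contraction of the ball of radius $\eta$ into itself. Its fixed points are exactly the solutions in the statement. This proves existence, uniqueness, holomorphy in $\mathcal D$, and Lipschitz dependence on the forcing.

**Decay.** Differentiating the unforced system gives
$$\tfrac d{dt}|\dot z|\le-c|\dot z|+C\eta|\dot a|,\qquad\tfrac d{dt}|\dot a|\le(\sigma_j-3\bar s_j+C\eta)|\dot a|+C\eta|\dot z| .$$
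For $t\ge0$ we have $\sigma_j-3\bar s_j\le-\sigma_j/2$, so both quantities decay exponentially. For $t\le0$ we have $|\dot a|\le Ce^{ct}$. Since $\dot z$ is bounded, the first inequality then gives $|\dot z|\le Ce^{ct}$. ∎

### A.2 Proof of Lemma 5.2

The matrices $P$ and $\Omega$ are holomorphic in $\mathcal D$ and uniformly $O(e^{-c|t|})$. By Gronwall's inequality, $\Gamma$ is bounded and holomorphic on a ball $\|\mathcal D\|<c$. At $\mathcal D=0$ we have $U=\bar U$ and $\bar U^TJ\bar U=0$, so $P=0$ and $\Gamma=0$. Cauchy's estimate gives the expansion.

Each of the three operations maps the orbit of (11) to an orbit of the transformed problem, which is the one in Lemma 5.1 by uniqueness. The first sends $u_i$ to $\varsigma_i(O_1\oplus O_2)u_i$. The second swaps the two blocks, which reverses the sign of $J$. The third pads the $u_i$ by zeros. The claims follow from (14). ∎

## Appendix B: Proofs for the phase analysis

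### B.1 Proof of Lemma 5.3

**Spectral phase.** For fixed $\ell$, the matrix $Z_\ell/\alpha$ converges to $(I+\mu K(0))^\ell\bar Z$, where $\bar Z=Z_0/\alpha$. Since $K(0)=\hat X+O(\delta)$, its leading $r$ eigenvalues are simple, with eigenvectors within $C\delta$ of the $e_i$.

By genericity, the $i$-th singular value of $(I+\mu K(0))^\ell\bar Z$ grows like the $\ell$-th power of the $i$-th eigenvalue of $I+\mu K(0)$, for $i\le r$. The next singular value grows strictly more slowly, and the leading left singular vectors converge to the leading eigenvectors. We can thus fix $t_0=\mu\ell_0$ so that, for small $\alpha$, at time $t_0$,
$$|\xi|\le C\epsilon,\qquad s_{i+1}\le\tfrac\mu2s_i\quad(i\le r).$$

**Continuation.** Consider the maximal interval $[t_0,t_1]\subset[t_0,T]$ on which
$$\|Z\|_F^2\le\|X\|_*+1,\qquad|\xi|\le\eta,\qquad s_{i+1}\le\theta s_i\ \ (i<r),\qquad s_{r+1}\le\mu s_r,$$
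where $\eta$ is a small constant. We show that each inequality is strict at $t_1$, so that $t_1=T$.

*Coupling.* Let $Y=Z^TJU$, so that $JSJU=JZY$. By (8), $\dot U=(I-UU^T)HU+U\Omega'+O(\mu)$ with $\Omega'$ antisymmetric. Since $HJ+JH=O(\mu)$,
$$\dot Y=-Y\,U^THU+Y\Omega'+O(\mu).$$
Moreover,
$$U^THU+\operatorname{diag}(s)=U^T(\hat X+JSJ)U+O(\epsilon)\succeq\tfrac{\sigma_r}2I,\qquad Y\operatorname{diag}(s)=\tfrac12BZ^TU=O(\mu).$$
Therefore $\frac d{dt}\|Y\|_F\le-\frac{\sigma_r}2\|Y\|_F+C\mu$. As $Y(t_0)=o(1)$, we get $\|JSJU\|\le C\mu$.

*Signal.* Now (9) and (10) give $\frac d{dt}|\xi|\le-\gamma|\xi|+C|\xi|^2+C\epsilon$, so $|\xi|\le C\epsilon$. The asserted equation for $s_i$ follows, and hence $s_i\le\sigma_i+C\epsilon$. If $s_{i+1}=\theta s_i$ for some $i<r$, then
$$\tfrac12\tfrac d{dt}\ln(s_{i+1}/s_i)\le-\gamma+(1-\theta)s_i+C\epsilon<0 .$$
So this ratio never reaches $\theta$.

*Nuisance.* We have $S=\sum_{i\le r}s_ie_ie_i^T+O(\epsilon)$. Thus
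$$H\preceq\hat X+JSJ+C\epsilon I\preceq\sum_{i\le r}\sigma_ie_ie_i^T+C\epsilon I .$$
Every unit vector $u$ orthogonal to the columns of $U$ therefore has $u^THu\le C\epsilon$. Consequently $\dot s_{r+1}\le C\epsilon s_{r+1}$ almost everywhere, and
$$s_{r+1}\le s_{r+1}(t_0)e^{C\epsilon T}\le\alpha .$$
The ratio $s_{r+1}/s_r$ is nonincreasing while $s_r\le\sigma_r/2$, and is at most $2\alpha/\sigma_r$ afterwards. Finally, $\|Z\|_F^2\le\|X\|_*+C\epsilon+n\alpha$. ∎

### B.2 Proof of Lemma 5.4

Put $Q_j=[q_1,\dots,q_j]$ and $\nu_j=\|Z(I-Q_jQ_j^T)\|_F$, and set $\tau_{r+1}=\infty$. By Lemma 5.3 and (15),
$$\nu_j\le Ce^{-c(\tau_{j+1}-t)}+\sqrt{n\alpha}\qquad(t\le\min\{\tau_{j+1},T\}).$$
Before $\tau_1$ the claim follows from $\|G\|_F\le C\|Z\|_F=C\nu_0$.

For $j\ge1$ and $t\ge\tau_j+C$ we have $s_i\ge\sigma_i-\gamma/8$ for all $i\le j$. Since $\|R\|\le\max_{i\le r}|\sigma_i-s_i|+C\epsilon$, it follows that $s_j-\|R\|\ge\gamma/2$.

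Let $G_V=RW$ and $G_W=R^TV$, and let $DG$ denote the derivative of $G$. Then
$$-\langle G,DG[G]\rangle=\tfrac12\|\mathcal A(G_VW^T+VG_W^T)\|^2-\langle R,G_VG_W^T\rangle .$$
We use four facts:

- The matrix $G_VW^T+VG_W^T$ has nuclear norm $O(\|G\|_F)$, so dropping $\mathcal A$ costs $O(\delta\|G\|_F^2)$.
- The cross term $\langle G_VW^T,VG_W^T\rangle=\|V^TRW\|_F^2$ is nonnegative.
- Both $V^TV$ and $W^TW$ equal $Z^TZ\pm B/2$, so they dominate $s_jQ_jQ_j^T-C\mu I$.
- We have $\|G(I-Q_jQ_j^T)\|_F\le C\nu_j$.

Together they give
$$-\langle G,DG[G]\rangle\ge(s_j-\|R\|-C\epsilon)\|G\|_F^2-C\nu_j\|G\|_F .$$
Taylor expansion of $G(Z_\ell+\mu G_\ell)$ now yields
$$\|G_{\ell+1}\|_F\le(1-c\mu)\|G_\ell\|_F+C\mu\nu_j .$$
Iterating from time $\tau_j+C$ up to $\min\{\tau_{j+1},T\}$ proves the bound. On $[\tau_j,\tau_j+C]$ it is trivial. ∎

### B.3 Proof of Lemma 5.5

Consider any limit point of $Z(T)$ as $\alpha\to0$, and put $E=X-VW^T$. By Lemmas 5.3 and 5.4, it has rank $r$ and satisfies $RW=0$, $R^TV=0$ and $\|E\|_F\le C\epsilon$.

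Let $\Pi_V,\Pi_W$ project onto the orthogonal complements of the column spaces of $V$ and $W$. Then $R=\Pi_VR\Pi_W$, and $\Pi_VX\Pi_W=\Pi_VEX^\dagger E\Pi_W$, where $X^\dagger$ is the pseudoinverse. Hence
$$\tfrac12\|E\|_F^2\le\langle R,E\rangle=\langle R,\Pi_VEX^\dagger E\Pi_W\rangle\le C\|E\|_F^3 .$$
This forces $E=0$. Thus $VW^T=X+o(1)$ and $\mathcal L=o(1)$ at time $T$.

We finish with the standard argument of [18]. The Łojasiewicz inequality for the polynomial $\mathcal L$ provides $b>0$ and $\vartheta\in(0,1)$, independent of $\alpha$, such that $\|G\|_F\ge b\mathcal L^\vartheta$ on $\mathcal K\cap\{\mathcal L\le b\}$. By (7) and concavity,
$$\mathcal L(Z_\ell)^{1-\vartheta}-\mathcal L(Z_{\ell+1})^{1-\vartheta}\ge(1-\vartheta)\,b\,\|Z_{\ell+1}-Z_\ell\|_F .$$
Summing shows that the remaining length is $o(1)$. In particular, the path cannot leave $\mathcal K$. ∎

## Appendix C: Proof of Theorem 3.1

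### C.1 Part (a)

Convergence and $V_\infty W_\infty^T=X+o(1)$ follow from Lemma 5.5. Define
$$\mathcal B(t)=2\int_0^t\dot Z^TJ\dot Z .$$
By (6), $B_\ell=B_0+\mu\mathcal B(\mu\ell)$. Fix $L\ge1$ independent of $\alpha$, and call $[\tau_j-L,\tau_j+L]$ the $j$-th window.

**Inside a window.** On bounded intervals around $\tau_j$, we have $s_{j+1}=o(1)$, and $s_j$ is bounded below independently of $\alpha$. By (9) and Lemma 5.3, the leading $j$ singular coordinates solve (12) with forcing $O(\mu)+o(1)$.

These coordinates, and $\ln a$, are uniformly Lipschitz. Every sequence $\alpha\to0$ therefore has a subsequence along which $t\mapsto(z,a)(\tau_j+t)$ converges locally uniformly. The limit solves (12) on $\mathbb R$ with forcing $O(\mu)$. It also satisfies $|z|\le C\epsilon$ and $a(0)=\sqrt{\sigma_j/2}$.

By Lemma 5.1, the trajectory is thus within $C\mu+o(1)$ of the stage-$j$ orbit throughout the window. There $Hu_i=H_0u_i+O(\mu)+o(1)$ for $i\le j$, so (8) gives
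$$\dot{\mathcal B}=Q_jPQ_j^T+O(\mu)+o(1),\qquad\dot Q_j=Q_j\Omega+O(\mu)+o(1),$$
with $P$ and $\Omega$ evaluated at $t-\tau_j$. By (14), the difference $\mathcal B-Q_j\Theta Q_j^T$ changes by at most $C\mu L+o(1)$ across the window. At the two endpoints, $\Theta$ is within $Ce^{-cL}$ of $\Gamma^{(j-1)}\oplus0$ and of $\Gamma^{(j)}$, respectively.

**Between windows.** By Lemma 5.4, the part of the path in $[0,T]$ outside the windows has length at most $Ce^{-cL}+o(1)$. The same bound therefore holds for the change in $\mathcal B$.

After the $j$-th window, $a_1,\dots,a_j$ are separated by constant gaps from each other and from $a_{j+1}$. Hence $\|\dot Q_j\|\le C\|\dot Z\|_F$, and $Q_j$ changes by at most $Ce^{-cL}+o(1)$ before the next window, or before $T$ if $j=r$.

**Conclusion.** After time $T$, both $\mathcal B$ and $Q_r$ change by $o(1)$, by Lemma 5.5. Induction on $j$ gives
$$\|\mathcal B(\infty)-Q\Gamma Q^T\|\le C(\mu L+e^{-cL})+o(1).$$
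Take $L=c^{-1}\ln(1/\mu)$ and recall that $B_0=o(1)$. ∎

### C.2 Part (b)

Fix a stage $j$ and a real $\mathcal D$.

**The orbit is balanced.** Let $b=U^TJU$. In (11) we have $\dot U=(I-UU^T)KU+U\Omega'$ with $\Omega'$ antisymmetric. Since $KJ=-JK$,
$$\dot b=-(U^TKU)\,b-b\,(U^TKU)+b\Omega'-\Omega'b .$$
As $U^TKU\succeq\frac{\sigma_j}2I$, the only solution that is bounded on $\mathbb R$ is $b=0$. Because $JK$ is antisymmetric, we also get $u_i^TJ\rho_i=0$. Thus (13) gives
$$P_{ii}=2s_i\,\rho_i^TJ\rho_i,\qquad P_{il}=2a_ia_l\big(h_{ii}u_i^TJ\rho_l+h_{ll}u_l^TJ\rho_i+\rho_i^TJ\rho_l\big).\tag{16}$$

**Linearization.** A superscript $[p]$ denotes the part of degree $p$ in $\mathcal D$. At degree zero, $U=\bar U$, $\rho_i=0$, $s_j=\bar s_j$, and $h_{ii}=0$ for $i<j$. The residual at degree zero is
$$E^{[0]}=(\sigma_j-\bar s_j)\,x_jy_j^T+\sum_{l>j}\sigma_lx_ly_l^T .$$
Let $\hat Xv=\lambda v$ with $v\perp e_1,\dots,e_j$. By (10), the function $\chi=v^T\xi_i^{[1]}$ is the bounded solution of
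$$\dot\chi=-(\sigma_i-\lambda)\chi+v^T\big(\mathcal D(E^{[0]})\big)^\wedge e_i .$$
Differentiating in time and using (13), we obtain
$$v^T\rho_i^{[1]}=\dot\chi=-\varphi_{j,\sigma_i-\lambda}\;v^T\hat D_je_i .\tag{17}$$

Since $\mathcal M$ is diagonal, the components of $\xi^{[1]}$ in the range of $\hat X$ are driven only by the numbers $x_a^TD_ly_b$ with $a,b,l\le r$. We call these the *core entries*. The matrix $\Omega^{[1]}$ and the components of $\rho_i^{[1]}$ in the range of $\hat X$ are therefore linear in the core entries. Their coefficients depend only on time and the $\sigma_l$.

**Off-diagonal entries.** By (16), the only nonzero entries of $P^{[1]}$ are $P^{[1]}_{ij}=P^{[1]}_{ji}$ with $i<j$. Taking $v=Je_j$ in (17),
$$P_{ij}^{[1]}=2\sqrt{\sigma_i}\,\frac{d\sqrt{\bar s_j}}{dt}\,(Je_j)^T\rho_i^{[1]}=\sqrt{\sigma_i}\,\frac{d\sqrt{\bar s_j}}{dt}\,\varphi_{j,\sigma_i+\sigma_j}\,\big(x_i^TD_jy_j-x_j^TD_jy_i\big).$$
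We have $\Theta^{[0]}=\Omega^{[0]}=0$, so $\dot\Theta^{[1]}=P^{[1]}$. Hence $\Gamma_1$ has zero diagonal, and its other entries are the leading terms in (3).

**Diagonal entries.** At degree two,
$$\dot\Theta^{[2]}=P^{[2]}+\Theta^{[1]}\Omega^{[1]}-\Omega^{[1]}\Theta^{[1]} .$$
The commutator involves only core entries. The matrix $J$ preserves the kernel and the range of $\hat X$, so $P_{ii}^{[2]}$ splits into a kernel part and a core part.

Let $\Pi_x,\Pi_y$ project onto the orthogonal complements of $x_1,\dots,x_r$ and $y_1,\dots,y_r$. By (16) and (17), the kernel part is
$$s_i^{[0]}\,\varphi_{j,\sigma_i}^2\big(\|\Pi_xD_jy_i\|^2-\|\Pi_yD_j^Tx_i\|^2\big).$$
Summing over the stages gives
$$(\Gamma_2)_{ii}=\sum_{j\ge i}\lambda_{ij}\big(\|\Pi_xD_jy_i\|^2-\|\Pi_yD_j^Tx_i\|^2\big)+O(\delta_0^2),\tag{18}$$
provided that $\lambda_{jj}=\int\bar s_j\varphi_{j,\sigma_j}^2$ and $\lambda_{ij}=\sigma_i\int\varphi_{j,\sigma_i}^2$ for $i<j$. Removing the projections costs $O(\delta_0^2)$, so (4) follows from Lemma 5.2. It remains to evaluate these two integrals.

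**The integrals.** Substituting $e^{\sigma_jt}=\tan\vartheta$ gives $\varphi_{j,\sigma_j}=\sigma_j(\vartheta\cot\vartheta-\cos^2\vartheta)$. Hence
$$\int\bar s_j\varphi_{j,\sigma_j}^2\,dt=\sigma_j^2\int_0^{\pi/2}\big(\vartheta^2\cot\vartheta-2\vartheta\cos^2\vartheta+\sin\vartheta\cos^3\vartheta\big)\,d\vartheta=c_\star\sigma_j^2 .$$
Here we used the classical value $\int_0^{\pi/2}\vartheta^2\cot\vartheta\,d\vartheta=\frac{\pi^2}4\ln2-\frac78\zeta(3)$.

The Fourier transform of $\dot{\bar s}_j=\frac{\sigma_j^2}2\operatorname{sech}^2(\sigma_jt)$ at frequency $w$ is $\frac{\pi w/2}{\sinh(\pi w/(2\sigma_j))}$. With $z=\sigma_i/(2\sigma_j)$, Plancherel's theorem yields
$$\sigma_i\int\varphi_{j,\sigma_i}^2\,dt=\sigma_j^2\,\pi z\int_0^\infty\frac{x^2\,dx}{(x^2+z^2)\sinh^2\pi x}=\sigma_j^2\,h(z).$$
The last equality follows from Binet's formula
$$\psi(z)=\ln z-\frac1{2z}-2\int_0^\infty\frac{x\,dx}{(x^2+z^2)(e^{2\pi x}-1)}$$
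by differentiating in $z$ and integrating by parts. ∎

## Appendix D: Proof of Theorem 3.2

By rotational invariance we may assume that $X$ is diagonal. Put $\delta_*=\sqrt{n/m}$.

The norm $\delta$ is the supremum of a four-linear form over unit vectors. Each value of this form is an average of $m$ centered subexponential variables. Bernstein's inequality and a net argument [19] give, for $v\ge0$,
$$\mathbb P\Big(\delta>C\sqrt{\tfrac{n+v}m}+C\,\tfrac{n+v}m\Big)\le e^{-n-v}.$$
So the event $\mathcal E=\{\delta\le C_1\delta_*\}$ has probability at least $1-e^{-n}$ for a suitable constant $C_1$. Also $\mathbb E\delta^p\le(C\delta_*)^p$ whenever $p\le2n$ and $m\ge n$. After adjusting $C$, this moment bound holds for all matrix formats with at most $6n$ rows and columns in total.

**Step 1: The means are antisymmetric polynomials.** For fixed $m$, let $F_p(a,b)=\mathbb E\Gamma_p$ in the format $(r+a)\times(r+b)$.

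A monomial of degree $p$ in the entries of $\mathcal D$ involves at most $2p$ row indices and $2p$ column indices. By Lemma 5.2(1) and (3), its coefficient does not depend on the format and is invariant under relabeling the rows and columns beyond the first $r$. The same holds for its expectation. Grouping monomials by the sets of such indices they use gives
$$F_p(a,b)=\sum_{s,s'\le2p}\binom as\binom b{s'}F_{p,s,s'} .$$
Thus $F_p$ is a polynomial of degree at most $2p$ in each variable. It is a diagonal matrix by Lemma 5.2(1), and $F_p(a,b)=-F_p(b,a)$ by Lemma 5.2(2).

**Step 2: Degrees two and three.** The operator $\mathcal D$ is an average of $m$ independent centered terms. Hence $mF_2$ and $m^2F_3$ do not depend on $m$. Taking $m=n$ in Lemma 5.2 shows that they are $O(n)$ and $O(n^2)$, so their total degrees are at most one and two.

By antisymmetry,
$$F_2=\frac{a-b}m\Lambda',\qquad\|F_3\|\le C\,\frac{|a-b|\,n}{m^2},$$
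for a constant diagonal matrix $\Lambda'$. Direct calculation gives
$$\mathbb E\|\Pi_xD_jy_i\|^2=\frac am,\qquad\mathbb E\|\Pi_yD_j^Tx_i\|^2=\frac bm,\qquad\mathbb E\delta_0^2\le\frac Cm .$$
So (18) yields $(a-b)\Lambda'=(a-b)\Lambda+O(1)$. Letting $a\to\infty$ shows that $\Lambda'=\Lambda$.

**Step 3: Higher degrees.** Let $4\le p\le n$. By antisymmetry we may assume $a\ge b$. Put $d=\lceil n/p\rceil$, and interpolate $F_p(\cdot,b)$ at the nodes $b+id$ for $0\le i\le2p$.

The value at $i=0$ is zero. The other values have norm at most $(C\delta_*)^p$, by the moment bound. Write $a=b+wd$, so that $0\le w\le p(a-b)/n\le p$. The absolute values of the Lagrange weights with $i\ge1$ sum to at most
$$w\,(2p)^{2p-1}\sum_{i=0}^{2p}\frac1{i!\,(2p-i)!}\le w\,(2e)^{2p}.$$
Hence $\|F_p(a,b)\|\le\frac{a-b}n(C\delta_*)^p$. For $\mathcal R=\sum_{p=2}^n\Gamma_p$ and $m\ge Cn$, Steps 2 and 3 give
$$\Big\|\mathbb E\mathcal R-\frac{n_1-n_2}m\Lambda\Big\|\le C\,\frac{|n_1-n_2|\,n}{m^2}.\tag{19}$$

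**Step 4: Concentration.** On $\mathcal E$, Lemma 5.2 gives
$$\|\Gamma-\Gamma_1-\mathcal R\|\le(C\delta_*)^{n+1}\le C\delta_*/\sqrt m .$$
On the ball $\|\mathcal D\|\le C_1\delta_*$, the function $\mathcal R$ is bounded by $C\delta_*^2$. By Cauchy's estimate it is also $C\delta_*$-Lipschitz there.

Regard $\mathcal D$ as a function of the standard Gaussian vector $(\sqrt mA_\nu)_\nu$. On $\mathcal E$ this function is $C/\sqrt m$-Lipschitz, because $\|\mathcal A(xy^T)\|\le\sqrt2$ for unit vectors $x,y$. So each entry of $\mathcal R$, restricted to $\mathcal E$, extends to a $C\delta_*/\sqrt m$-Lipschitz function bounded by $C\delta_*^2$. Call the resulting matrix $\tilde{\mathcal R}$.

Gaussian concentration [19] gives $\|\tilde{\mathcal R}-\mathbb E\tilde{\mathcal R}\|\le Cu\delta_*/\sqrt m$ with probability at least $1-Ce^{-u^2}$. By Cauchy–Schwarz and the moment bound,
$$\|\mathbb E\tilde{\mathcal R}-\mathbb E\mathcal R\|\le Ce^{-n/2}\delta_*^2\le C\delta_*/\sqrt m .$$

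**Step 5: The linear term.** By Appendix C.2, for $i<j$,
$$(\Gamma_1)_{ij}=\omega_{ij}\big\langle\mathcal A(x_jy_j^T),\,\mathcal A(x_iy_j^T-x_jy_i^T)\big\rangle .$$
The vectors $\mathcal A(x_ay_b^T)$ are independent with law $\mathcal N(0,I/m)$. Conditioning on those with $a=b$ shows that
$$(\Gamma_1)_{ij}=\sqrt{2/m}\;\omega_{ij}\,\|\mathcal A(x_jy_j^T)\|\,g_{ij},$$
where the $g_{ij}$ are independent standard Gaussians. On $\mathcal E$ the norm here is $1+O(\delta_*)$. Also $\max_{i<j}|g_{ij}|\le2u$ with probability at least $1-Ce^{-u^2}$. Therefore
$$\|\Gamma_1-\Xi/\sqrt m\|\le Cu\delta_*/\sqrt m .$$
Combining this with (19) and Step 4 proves (5). ∎
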